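\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{A Game of Random Variables with Unequal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ players chooses a distribution on $[0,1]$ with a prescribed mean in $(0,1)$, and prizes are awarded by the ranks of independent draws. With a single prize, we prove that there is exactly one Nash equilibrium for every profile of means, and we construct it, including its point masses on $1$. With $k<n$ positive prizes that form a log-concave sequence, we prove the same whenever the $k+1$ highest means are equal. In that case a point mass on $1$ appears precisely when the sum of the means exceeds the ratio of the total prize to the first prize. Neither restriction in the second result can simply be removed. In particular, we give a prize schedule under which identical players earn different payoffs at equilibrium.
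\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\newpage

\section{Introduction}

Suppose that $n$ manufacturers compete for a buyer, who will inspect one item from each and purchase the best. Technology fixes each manufacturer's average quality and puts a ceiling on the quality of any item. Within these limits a manufacturer can make his output as steady or as erratic as he likes. Some manufacturers are better on average than others, and there may be several orders to be won. How much risk does each one take, and does the market admit only one answer?

Hulko and Whitmeyer \cite{HW} model the case of identical manufacturers and one buyer. Each player picks a distribution on $[0,1]$ with mean $\mu$, and the highest draw wins. Their main theorem finds the unique \emph{symmetric} equilibrium for $\mu\ge 1/n$, the range in which the ceiling matters. It has a continuous part on an interval $[0,s]$ and a point mass $a=\mu-\mu(1-a)^n$ on $1$.

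We give each player his own mean, $\mu_1\ge\dots\ge\mu_n$, and consider all Nash equilibria. We obtain three results.

\begin{enumerate}[label=\textbf{\arabic*})]
\item With one prize, the equilibrium is unique for every $n$ and all means in $(0,1)$ (Theorems \ref{one} and \ref{many}, Corollary \ref{single}). The two strongest players spread their mass over the same set. Every other player copies the second strongest, except that he moves a lower tail of that distribution to $0$.
\item With $k<n$ positive prizes forming a log-concave sequence, the equilibrium is unique whenever $\mu_1=\dots=\mu_{k+1}$, the remaining means being arbitrary (Theorem \ref{many}). For $k$ equal prizes, it has a point mass on $1$ if and only if $\sum_i\mu_i>k$. This includes the game with identical players and $k$ buyers, which \cite{HW} mentions but does not solve.
\item Without log-concavity, even identical players may have asymmetric equilibria (Theorem \ref{counter}).
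\end{enumerate}

\subsection{Applications and Discussion}

As \cite{HW} explains, this is a model of competitive persuasion in the sense of Kamenica and Gentzkow \cite{KG}. Seller $i$'s good is of high quality with probability $\mu_i$, independently of the other goods, and he chooses the distribution of the buyer's posterior. The ceiling is then unavoidable, since a posterior cannot exceed $1$. Our first result solves this disclosure game for any number of sellers with different priors.

Earlier solutions of the game with a ceiling concern two players or symmetric play. Hart \cite{Hart} solves the two-player game with unequal means, even with unequal ceilings, and Amir \cite{Amir} studies uniqueness in it; see also Boleslavsky and Cotton \cite{BC}. Au and Kawai \cite{AK1,AK2} treat two asymmetric senders and the symmetric equilibrium of many identical senders. Du, Tang, Wang and Zhang \cite{Du} study the existence and structure of equilibria for senders with different priors. We know of no earlier uniqueness theorem for three or more players with arbitrary means and a binding ceiling.

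Without a ceiling, the game goes back to Bell and Cover \cite{Bell} and Myerson \cite{Myerson}; see also Alpern and Howard \cite{AH}. Its symmetric equilibrium under general rank-order prizes is given by Fang and Noe \cite{FN} and Nutz and Zhang \cite{NZ}. The paper closest to this one is by Liu, Ni, Shen, Wang and Zhang \cite{Liu}. For one prize and no ceiling, they describe the supports of all equilibria with unequal means, and they prove uniqueness when $\mu_1=\mu_2$. The first version of their paper also allows a common ceiling, for which it gives existence, structural properties and the two-player solution.

We borrow two ideas from this literature. One is the description of a best response by a supporting line \cite{KG,Liu}. The other is that weaker players copy a stronger one above a cutoff, which appears in \cite{Liu} and, for all-pay auctions, in Baye, Kovenock and de Vries \cite{BKV}. The new arguments concern the ties at $1$. We compare what two players gain from those ties, which is where log-concavity is needed. We then reduce the one-prize game to an ordered family of curves in the plane, and show that only one curve meets the conditions imposed by the ceiling and the means.

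\subsection{Formulating the Problem}

Fix $n\ge2$, means $1>\mu_1\ge\dots\ge\mu_n>0$, and prizes
\[v_1\ge\dots\ge v_k>0=v_{k+1}=\dots=v_n,\qquad 1\le k<n.\]

\begin{definition}
A \emph{strategy} for player $i$ is a cdf $F_i$ on $[0,1]$ with mean $\mu_i$. The draws $X_i\sim F_i$ are independent, ties are broken uniformly at random, and the player ranked $r$th receives $v_r$. Players maximize their expected prize. The prizes are \emph{log-concave} if $v_r^2\ge v_{r-1}v_{r+1}$ for $1<r<n$.
\end{definition}

A mixture of strategies is a strategy, so we need no separate notion of mixing. Log-concave schedules include $k$ equal prizes, prizes that fall linearly or geometrically over the first $k$ ranks, and all schedules with $k\le2$.

For $g\in[0,1]^n$, let $B_1,\dots,B_n$ be independent Bernoulli variables with means $g_1,\dots,g_n$, and put
\[V_i(g)=\E\, v_{1+\sum_{l\ne i}B_l},\qquad \Psi(g)=\E\sum_{r>B_1+\dots+B_n}v_r .\]
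Thus $V_i(g)$ is player $i$'s expected prize when each rival $l$ is ahead of him with probability $g_l$. It is continuous and nonincreasing, and $\partial\Psi/\partial g_i=-V_i$. For $i\ne j$, write $Z=\sum_{l\ne i,j}B_l$, $A=\E\, v_{1+Z}$ and $M=\E(v_{1+Z}-v_{2+Z})$. Then $0\le M\le A$ and
\begin{equation}\label{pair}
V_i(g)=A-g_jM,\qquad V_j(g)=A-g_iM .
\end{equation}

Given a profile, let $G(x)=(1-F_l(x))_l$, let $a_l=\Pr(X_l=1)$, and let $\ba=(a_l)_l$. We may break ties by independent uniform lottery numbers. Conditioning on player $i$'s number shows that his payoff from the realization $x$ is
\begin{equation}\label{pay}
u_i(x)=\int_0^1V_i\big((1-\theta)G(x)+\theta G(x-)\big)\,d\theta,
\qquad\text{so that}\qquad u_i(1)=\int_0^1V_i(\theta\ba)\,d\theta .
\end{equation}
For $x<1$ we write $h_i(x)=V_i(G(x))$. This is the right limit of $u_i$ at $x$, and $u_i\le h_i$.

\begin{definition}
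A \emph{truncation} of a cdf $F$ on $[0,1]$ is a cdf $\max\{p,F\}$ with $F(0)\le p\le1$.
\end{definition}

Truncating moves a lower tail to $0$. The mean is continuous and strictly decreasing in $p$, so a truncation of $F$ is determined by its mean.

\section{The \texorpdfstring{$n$}{n}-Player Game}

We begin with four lemmata that serve all of the cases below. The first is the standard description of a best response.

\begin{lemma}\label{line}
The strategy $F_i$ is a best response if and only if there is a line $m_i(x)=\alpha_i+\lambda_ix$ with $u_i\le m_i$ on $[0,1]$ and $u_i=m_i$ $F_i$-almost everywhere. In that case:
\begin{enumerate}[label=(\alph*)]
\item $h_i\le m_i$ on $[0,1)$, with equality $F_i$-a.e.\ and at the lowest point of the support of $F_i$;
\item $\alpha_i\ge0$, and $\lambda_i>0$ unless player $i$'s payoff is $v_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given such a line, no strategy earns more than $m_i(\mu_i)$, which $F_i$ earns. Conversely, the supremum of player $i$'s payoff, as a function of his mean, is concave and at least $u_i$. A supporting line at $\mu_i$ has the required properties.

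Part (a) follows by taking right limits, and $\alpha_i\ge u_i(0)\ge0$. Since $\mu_i<1$, some $x<1$ has $m_i(x)=h_i(x)\le u_i(1)\le m_i(1)$, so $\lambda_i\ge0$. If $\lambda_i=0$, then $u_i(1)=h_i(x)$. But $V_i(\theta\ba)\ge h_i(x)$ for every $\theta$, so equality holds for every $\theta$. Taking $\theta=0$ gives $m_i\equiv v_1$.
\end{proof}

By \eqref{pair}, a player with a heavier upper tail earns more from a given realization than a rival does, because he does not have to face himself. Under log-concavity this advantage is proportionally smaller at $1$.

\begin{lemma}\label{ratio}
Let the prizes be log-concave, and let $V_i(g)>0$.
\begin{enumerate}[label=(\alph*)]
\item If $g_i<g_j$, then $V_j(g)>V_i(g)$ unless both equal $v_1$.
\item If $a_i<a_j$, $g\ge\ba$ and $g_i=a_i$, then $u_j(1)/u_i(1)<V_j(g)/V_i(g)$ unless both ratios equal $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{Aratio}.
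\end{proof}

This prevents two equilibrium cdfs from crossing.

\begin{lemma}\label{order}
Let the prizes be log-concave, and consider an equilibrium in which $\lambda_i,\lambda_j>0$. If $\mu_i\ge\mu_j$, then $F_i\le F_j$. If in addition $\alpha_i=\alpha_j=0$, then $F_j$ is a truncation of $F_i$.
\end{lemma}

\begin{proof}
For each player $l$, let $z_l$ be the essential supremum of $X_l$ on $\{X_l<1\}$. Take a nondecreasing sequence of points $x<1$ with $h_l(x)=m_l(x)$, $x\to z_l$ and $F_l(x)\to1-a_l$. Let $g^l$ be the limit of $G(x)$ along it. Then
\[g^l\ge\ba,\qquad g^l_l=a_l,\qquad V_l(g^l)=m_l(z_l),\qquad V_{l'}(g^l)\le m_{l'}(z_l)\ \text{ for all }l'.\]

Ignore the means for now, and label the two players so that $\alpha_j/\lambda_j\le\alpha_i/\lambda_i$. Then $m_j/m_i$ is nondecreasing where $m_i>0$. We claim that
\begin{equation}\label{claim}
F_i(y)\le F_j(y)\quad\text{for $F_i$-a.e.\ $y<1$ with $m_i(y)>0$.}
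\end{equation}
If not, there is a $y<1$ with $y\le z_i$, $h_i(y)=m_i(y)>0$ and $F_i(y)>F_j(y)$. Player $j$ has mass above $y$ and $\lambda_j>0$, so $h_j(y)\le m_j(y)<v_1$. Lemma \ref{ratio}(a) gives $h_j(y)>h_i(y)$. Hence $m_j>m_i$ on $[y,1]$.

Suppose that $a_j\le a_i$. Then $F_j(y)<1-a_j$, so $z_j>y$. Since $g^j_j=a_j\le a_i\le g^j_i$, \eqref{pair} gives $m_j(z_j)=V_j(g^j)\le V_i(g^j)\le m_i(z_j)$, a contradiction. Suppose instead that $a_j>a_i$. Then $u_j(1)=m_j(1)$, and
\[\frac{V_j(g^i)}{V_i(g^i)}\le\frac{m_j(z_i)}{m_i(z_i)}\le\frac{m_j(1)}{m_i(1)}\le\frac{u_j(1)}{u_i(1)} .\]
The middle terms exceed $1$, which contradicts Lemma \ref{ratio}(b). This proves \eqref{claim}.

If $F_i(x)>\max\{F_i(0),F_j(x)\}$, then the quantiles of $F_i$ at levels between these two numbers lie in $(0,x]$ and violate \eqref{claim}. Therefore $F_i\le\max\{F_i(0),F_j\}$. If $\alpha_i>0$, then \eqref{claim} also gives $F_i(0)\le F_j(0)$, so $F_i\le F_j$. If $\alpha_i=0$, then $\alpha_j=0$, and exchanging the labels gives $F_j\le\max\{F_j(0),F_i\}$ too. The cdf with more mass on $0$ is then a truncation of the other. In either case the cdfs are ordered pointwise, and their means determine the direction.
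\end{proof}

\begin{lemma}\label{copy}
Let the prizes be log-concave, and consider a profile with no point mass in $(0,1)$. If $F_i$ is a best response with line $\lambda x$, and $F_j$ is a truncation of $F_i$, then $F_j$ is a best response.
\end{lemma}

\begin{proof}
By \eqref{pair}, $h_j(x)\le h_i(x)\le\lambda x$; in particular $u_j(0)=0$. If $a_j=a_i$, then $u_j(1)=u_i(1)$, and at $F_j$-a.e.\ $x\in(0,1)$ we have $F_j(x)=F_i(x)$ and $u_j(x)=u_i(x)=\lambda x$. So the line $\lambda x$ serves for player $j$.

If $a_j<a_i$, then $F_j$ is supported on $\{0,1\}$ and $u_i(1)=\lambda$. Lemma \ref{ratio}(b), with the two players exchanged and $g=G(x)$, gives $h_j(x)\le h_i(x)u_j(1)/u_i(1)\le u_j(1)x$. So the line $u_j(1)x$ serves.
\end{proof}

The construction depends on whether there is a single strongest player. We treat two cases, which together cover every game with one prize:
\begin{enumerate}[label=\textbf{\arabic*})]
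\item $k=1$ and $\mu_1>\mu_2$ (Section \ref{Sone}); and
\item log-concave prizes and $\mu_1=\dots=\mu_{k+1}$ (Section \ref{Smany}).
\end{enumerate}

\subsection{\texorpdfstring{$k=1$ and $\mu_1>\mu_2$}{One prize and one strongest player}}\label{Sone}

Take $v_1=1$, so that $h_i=\prod_{l\ne i}F_l$. We will trace player $2$'s distribution upward from $0$, using as a clock the part $\sigma\in[0,\mu_2]$ of his mean that he has spent. If he stops at $\sigma$, he must put mass $a=\mu_2-\sigma$ on $1$. Define the following functions of $\sigma$:
\begin{gather*}
b=1-a,\qquad N=\#\{j\ge2:\mu_2-\mu_j\le\sigma\},\qquad W=\sum_{j\ge2}(\mu_j-a)^+,\\
r_j=\frac{\min\{a,\mu_j\}}{1-\min\{a,\mu_j\}}\quad(j\ge2),\qquad \Pi(\tau)=\prod_{j\ge3}(1+\tau r_j),\\
I=\int_0^1\tau\,\Pi(\tau)\,d\tau,\qquad J=\int_0^1(1+\tau r_2)\Pi(\tau)\,d\tau-1,\qquad K=\frac{bJ}{I}.
\end{gather*}
Note that $N\ge1$, $I>0$ and $J,K\ge0$. Primes will denote derivatives in $\sigma$, taken away from the finitely many jumps of $N$. For instance, $b'=1$ and $W'=N$.

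For $\kappa>0$, define continuous functions $\Phi(\xi)$ and $\sigma(\xi)$ by
\begin{equation}\label{curve}
\Phi(0)=\kappa,\qquad\sigma(0)=0,\qquad\frac{d\Phi}{\Phi}=\frac{d\xi}{N(\sigma)(1+\xi)},\qquad d\sigma=\xi\,d\Phi .
\end{equation}
Between jumps of $N$, $\Phi$ is a multiple of $(1+\xi)^{1/N}$, so \eqref{curve} is solved in at most $n-1$ elementary steps. The function $\sigma(\xi)$ is strictly increasing and reaches $\mu_2$ at a finite $\xi$. We may therefore regard $\xi$ and
\[w=\frac{\xi}{1+\xi},\qquad q=\xi w\Phi\]
as continuous functions of $(\kappa,\sigma)$. Differentiation gives
\begin{equation}\label{ode}
w'=\frac{Nw(1-w)}{q},\qquad q'=2N-(N-1)w,\qquad \xi\,(w\Phi)'=w+N(1-w)=(q-W)' .
\end{equation}
Finally, put
\[D=w+K(1-w),\qquad\Theta=\frac qw\Big(1+\frac Jw\Big)-b,\qquad\Xi=bw-q+W-(1-\mu_1)D .\]
The function $\Theta$ will tell us when the players jump to $1$, and $\Xi$ will tell us whether player $1$ has the right mean.

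\begin{lemma}\label{shoot}
Exactly one pair $(\kappa,\sigma)\in(0,\infty)\times(0,\mu_2]$ satisfies
\begin{equation}\label{system}
\Theta\le0,\qquad a\Theta=0,\qquad\Xi=0 .
\end{equation}
\end{lemma}

\begin{proof}
The full argument is in Appendix \ref{Ashoot}. For each $\kappa$, the first two conditions select at most one $\sigma$, and a larger $\kappa$ selects a weakly smaller $\sigma$. Raising $\kappa$ strictly lowers $\Xi$, and stopping earlier cannot raise it.
\end{proof}

\begin{theorem}\label{one}
Let $k=1$ and $\mu_1>\mu_2$. Evaluate $a,b,\xi,w,q,D$ at the solution of \eqref{system}, and put $s=q/(bw)$ and $c=s/\xi$. The game has exactly one Nash equilibrium. In it,
\begin{equation}\label{eq}
F_2(x)=\frac1c\,\Phi\Big(\frac xc\Big),\qquad F_1(x)=\frac1D\,\frac{x}{x+c}\,F_2(x)\qquad\text{for }x\in[0,s],
\end{equation}
and these two players put their remaining mass, $a_2=a$ and $a_1=1-bw/D$, on $1$. Each player $j\ge3$ plays the truncation of $F_2$ with mean $\mu_j$. He uses only $0$ and $1$ if and only if $\mu_j\le a$.
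\end{theorem}

\begin{proof}[Proof that this is an equilibrium]
We have $\Theta=b\,[s(1+J/w)-1]$, so $s\le1$, and $s<1$ if $a>0$. Also $w=s/(s+c)$, $F_2(s)=\xi\Phi(\xi)/s=b$, and $F_1(s)=bw/D\le b$. By \eqref{curve}, $\int_0^xy\,dF_2(y)=\sigma(x/c)$, so $F_2$ has mean $\sigma+a=\mu_2$. By \eqref{ode},
\begin{equation}\label{mean}
\int_0^sx\,dF_1(x)=\frac{q-W}{D},\qquad\text{so that}\qquad\E X_1=\mu_1-\frac{\Xi}{D}.
\end{equation}
Hence all the strategies are feasible.

For $j\ge2$, $F_j$ is constant until $\sigma(x/c)$ reaches $\mu_2-\mu_j$, and equals $F_2$ afterward. Thus $d\log h_1=N\,d\log F_2=dx/(x+c)$ on $[0,s]$. Since $F_2h_2=F_1h_1$, there are $\lambda_1,\lambda_2>0$ with
\begin{equation}\label{linear}
h_1(x)=\lambda_1(x+c),\qquad h_2(x)=\lambda_2x\qquad\text{on }[0,s],
\end{equation}
where we use left limits at $s$ if $s=1$. Both functions are constant on $[s,1)$.

Now consider the point $1$. If $a=0$, then $K=0$, $D=w$ and $a_1=0$, so $u_i(1)=1=h_i(s)$. If $a>0$, put $r_1=a_1/(1-a_1)$. From \eqref{pay} and $1-\theta a_l=(1-a_l)(1+(1-\theta)r_l)$,
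\[u_1(1)=h_1(s)(1+J),\qquad u_2(1)=h_2(s)\big(1+J+(r_1-r_2)I\big).\]
The equation $u_1(1)=\lambda_1(1+c)$ therefore says that $1/s=1+J/w$. Given this, $u_2(1)=\lambda_2$ says that $(r_1-r_2)I=J(1-w)/w$. As $r_1-r_2=1/(1-a_1)-1/b$, we obtain
\begin{equation}\label{top}
u_1(1)=\lambda_1(1+c)\text{ and }u_2(1)=\lambda_2\quad\Longleftrightarrow\quad\Theta=0\text{ and }1-a_1=bw/D .
\end{equation}
The right side holds by construction. In both cases, Lemma \ref{line} shows that players $1$ and $2$ best respond, and Lemma \ref{copy} covers the others.
\end{proof}

To exclude other equilibria, we first show that they would have the same shape.

\begin{lemma}\label{shape}
Let $k=1$ and $\mu_1>\mu_2$. In any equilibrium, there is no point mass in $(0,1)$, and $F_3,\dots,F_n$ are truncations of $F_2$. There are $s\in(0,1]$ and $c,\lambda_1,\lambda_2>0$ such that nobody has mass in $(s,1)$, the lines of players $1$ and $2$ are $\lambda_1(x+c)$ and $\lambda_2x$, and \eqref{linear} holds. Either $a_1=a_2=0$, or $a_1\ge a_2>0$ and $s<1$.
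\end{lemma}

\begin{proof}
See Appendix \ref{Ashape}.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{one}]
Take any equilibrium, with $s$ and $c$ as in Lemma \ref{shape}. Since $\prod_{j\ge2}F_j=\lambda_1(x+c)$ on $[0,s]$, we have $F_2(0)>0$, and $\Phi(\xi)=cF_2(c\xi)$ solves \eqref{curve} with $\kappa=cF_2(0)$. At $\xi=s/c$ we have $\sigma=\mu_2-a_2>0$ and $q/w=sb$.

Evaluate everything at this pair $(\kappa,\sigma)$. If $a_2>0$, then \eqref{top} gives $\Theta=0$ and $F_1(s)=bw/D$. If $a_2=0$, then $\Theta=s-1\le0$ and $F_1(s)=1=bw/D$. Since $F_1=F_2h_2/h_1$, formula \eqref{eq} follows, and \eqref{mean} gives $\Xi=0$. So $(\kappa,\sigma)$ solves \eqref{system}, and by Lemma \ref{shoot} the equilibrium is the one in the theorem.
\end{proof}

\subsection{\texorpdfstring{$\mu_1=\dots=\mu_{k+1}$}{Equal highest means}}\label{Smany}

Write $\mu$ for the common highest mean. For $a\in[0,\mu]$, let $\ba=(\min\{a,\mu_j\})_j$ and
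\[\Lambda(a)=\int_0^1V_1(\theta\ba)\,d\theta,\qquad R(a)=\sum_{j=1}^n(\mu_j-a)^+,\qquad f(a)=\Psi(\ba)-\Lambda(a)R(a).\]
The function $\Lambda$ is nonincreasing, and $\Lambda(a)>V_1(\ba)$ for $a>0$. So, except at finitely many points,
\[\frac{df}{da}=\#\{j:\mu_j>a\}\,\big(\Lambda(a)-V_1(\ba)\big)-R(a)\frac{d\Lambda}{da}>0 .\]
Also $f(0)=\sum_rv_r-v_1\sum_j\mu_j$ and $f(\mu)>0$. Hence exactly one $a\in[0,\mu)$ satisfies
\begin{equation}\label{atom}
f(a)\ge0,\qquad af(a)=0 .
\end{equation}
For this $a$, put $\lambda=\Psi(\ba)/R(a)$, and define $Q$ on $(0,1]$ by
\begin{equation}\label{quant}
Q(t)=\begin{cases}1,&t\le a,\\ V_1(g(t))/\lambda,&t>a,\end{cases}\qquad\quad g_j(t)=\min\{t,t_j\}.
\end{equation}
Here $t_j$ is the first $t$ at which $\int_0^tQ=\mu_j$, and $t_j=1$ if there is none. Between consecutive $t_j$ beyond $a$, the function $Q$ is a polynomial that depends only on the $t_j$ already passed. So \eqref{quant} has exactly one solution, found in finitely many steps.

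\begin{theorem}\label{many}
Let the prizes be log-concave and let $\mu_1=\dots=\mu_{k+1}$. The game has exactly one Nash equilibrium. In it, $X_j$ is distributed as $Q(U)\mathbf 1\{U\le t_j\}$, where $U$ is uniform on $[0,1]$. Player $j$ puts mass $\min\{a,\mu_j\}$ on $1$, and
\[a>0\quad\text{if and only if}\quad\mu_1+\dots+\mu_n>\frac{v_1+\dots+v_k}{v_1}.\]
\end{theorem}

\begin{proof}[Proof that this is an equilibrium]
For $a<t<t_1$, each player $j$ with $t<t_j$ has $g_j(t)=g_1(t)$, so $V_j(g(t))=\lambda Q(t)$. By differentiation,
\begin{equation}\label{conserve}
\Psi(g(t))-\lambda\sum_{j}\Big(\mu_j-\int_0^tQ\Big)^+\quad\text{is constant on }[a,t_1].
\end{equation}
The constant is $0$ by the choice of $\lambda$. If $t_1<1$, then at $t_1$ the sum would vanish while $\Psi$ would not. So $t_1=\dots=t_{k+1}=1$. Then $\Psi(g(1))=0$, so the sum vanishes at $t=1$, and every player has the right mean.

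By \eqref{atom}, $u_1(1)=\Lambda(a)\le\lambda$, with equality if $a>0$. On $(a,1]$, the function $Q$ is continuous and falls from $s=V_1(\ba)/\lambda\le1$ to $0$. It falls strictly: under the monotone coupling of the Bernoulli variables for $t<\tilde t$, there is positive probability that no rival of player $1$ is ahead at $t$, while $k$ are ahead at $\tilde t$. Hence there is no point mass in $(0,1)$, and $u_1(x)=\lambda\min\{x,s\}$ for $x<1$. Player $1$ best responds by Lemma \ref{line}, and the others by Lemma \ref{copy}.
\end{proof}

\begin{proof}[Proof of uniqueness]
Take any equilibrium. Each player has $k$ rivals whose means are at least his own. With positive probability he is ranked below all of them, so he earns less than $v_1$. Thus all slopes are positive, and Lemma \ref{order} gives $F_1=\dots=F_{k+1}\le F_j$ for every $j$.

Let $x_0$ be the lowest point of the support of $F_1$. If $F_1(x_0)>0$, then $V_1(G(x_0))>0=V_1(G(x_0-))$. This gives $u_1(x_0)<h_1(x_0)$ at a point mass, contrary to Lemma \ref{line}. So $F_1(x_0)=0$. The lowest point $x$ of any player $j$'s support is at most $x_0$, so $m_j(x)=h_j(x)=0$. Hence $\alpha_j=0$ for all $j$, and every $F_j$ is a truncation of $F_1$.

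Now let $a$, $\lambda$, $Q(t)$ and $t_j$ denote $a_1$, $\lambda_1$, the $(1-t)$-quantile of $F_1$, and $1-F_j(0)$. Since $F_1(0)=0$, we have $a<\mu$, $t_1=1$, and $Q>0$ on $(0,1)$. Thus $t_j$ is the only solution of $\int_0^{t}Q=\mu_j$. For almost every $t>a$, the point $x=Q(t)$ satisfies $u_1(x)=h_1(x)=\lambda x$. By \eqref{pay}, $V_1$ then equals $\lambda x$ at both $G(x)$ and $G(x-)$, and $g(t)$ lies between these vectors. So \eqref{quant} holds almost everywhere, and \eqref{conserve} follows.

Evaluating \eqref{conserve} at $a$ and at $1$ gives $\lambda=\Psi(\ba)/R(a)$. Finally, $\Lambda(a)=u_1(1)\le\lambda$, with equality if $a>0$. This is \eqref{atom}, so $a$, $\lambda$ and $Q$ are those of the theorem.
\end{proof}

With one prize and equal means, $f(a)=0$ reads $a=\mu-\mu(1-a)^n$ for $a>0$, and $Q(t)=n\mu(1-t)^{n-1}$ for $t>a$. This is the equilibrium of \cite{HW}. That paper also shows that it approaches a distribution on $\{0,1\}$ as $n$ grows. The next result extends this to unequal means, with a rate.

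\begin{corollary}\label{single}
With one prize, the game has exactly one Nash equilibrium for every $n\ge2$ and all means in $(0,1)$. All its strategies are supported in $[0,s]\cup\{1\}$, and if $S=\sum_j\mu_j>2$, then
\[\sum_{j=1}^n(\mu_j-a_j)\le s\le\frac{S-2}{e^{S-2}-1}.\]
\end{corollary}

\begin{proof}
Theorems \ref{one} and \ref{many} give existence, uniqueness and the supports. If $\mu_1>\mu_2$, the sum on the left is $(q-W)/D+W\le q/w=bs$. If $\mu_1=\mu_2$, it is $\Psi(\ba)/\lambda=(1-a)s$. This proves the first inequality, and shows that $\sum_{j\ne2}a_j\ge S-2$. Let $r_j=a_j/(1-a_j)$. Then $1+\tau r_j\ge(1+r_j)^\tau\ge e^{\tau a_j}$ for $\tau\in[0,1]$, and so
\[\lambda_2\ge u_2(1)=\lambda_2s\int_0^1\prod_{j\ne2}(1+\tau r_j)\,d\tau\ge\lambda_2s\int_0^1e^{\tau(S-2)}\,d\tau.\qedhere\]
\end{proof}

\subsection{Arbitrary Prizes}

We close by showing that neither hypothesis of Theorem \ref{many} can be deleted.

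\begin{remark}\label{sure}
Take the log-concave prizes $(1,1,0)$ and the means $(3/4,1/4,1/4)$. Let players $2$ and $3$ be uniform on $[0,1/2]$, and let player $1$ use any strategy supported in $[1/2,1]$. He wins a prize for sure, and $u_2(x)=u_3(x)=\min\{2x,1\}$. All these profiles are equilibria.
\end{remark}

That multiplicity does not affect payoffs. When log-concavity fails, payoffs too can be indeterminate.

\begin{theorem}\label{counter}
Let $n=20$, let every mean be $1/2$, and let $v=(13,1,\dots,1,0,0)$. There is an equilibrium in which one player uses only $0$ and $1$, and earns strictly more than each of the other nineteen. Relabeling gives twenty equilibria with distinct payoff vectors.
\end{theorem}

\begin{proof}
Player $20$ puts mass $1/2$ on each of $0$ and $1$. Let $g(t)=(t,\dots,t,1/2)$. For $a\in[1/4,3/10]$, put
\[\lambda=\int_0^1V_1(\theta g(a))\,d\theta,\qquad L=\int_0^1V_{20}(\theta g(a))\,d\theta .\]
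The other players use the law of $Q(U)$, where $Q(t)=1$ for $t\le a$ and $Q(t)=V_1(g(t))/\lambda$ for $t>a$. On $(a,1]$, $Q$ is continuous and falls strictly from some $s<1$ to $0$. So $u_1(x)=\lambda\min\{x,s\}$ for $x<1$, $u_1(1)=\lambda$, and $u_{20}(1)=L$.

Integrate the gradient of $\Psi$ along the segment from $0$ to $g(a)$, and then along $g(t)$. This gives
\[30=\Psi(0)-\Psi(g(1))=\frac L2+19\lambda\int_0^1Q .\]
So $Q(U)$ has mean $1/2$ if $19\lambda+L=60$. Appendix \ref{Acounter} shows that some $a\in[1/4,3/10]$ solves this equation, and that
\begin{equation}\label{check}
L>\lambda\qquad\text{and}\qquad V_{20}(g(t))\le\frac L\lambda\,V_1(g(t))\quad\text{for }t\in[a,1].
\end{equation}
Thus $u_{20}(x)\le Lx$, with equality at $0$ and $1$. By Lemma \ref{line}, the profile is an equilibrium. Player $20$ earns $L/2$, and the others earn $\lambda/2$.
\end{proof}

\section{Brief Discussion}

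With a single buyer, differences among the sellers create no indeterminacy. In the persuasion reading, a seller with a higher prior induces stochastically higher posteriors. A seller whose prior is at most $a$ reveals everything, while the two strongest sellers never do. As the expected number of high-quality goods grows, all sellers approach full revelation exponentially fast.

With several buyers, the shape of the rewards matters. In Theorem \ref{counter}, there is a large bonus for finishing first and a modest reward for avoiding the last two places. One player gives up the modest reward to concentrate on the ties at $1$, and it does not pay a second player to follow him. Log-concavity rules out this division of roles among identical players.

We have not settled uniqueness for $k\ge2$ log-concave prizes when the $k+1$ highest means differ. Lemma \ref{order} still orders the strategies of all players who earn less than $v_1$. We do not know whether sure winners, as in Remark \ref{sure}, are the only source of multiplicity there.

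\appendix

\section{Appendix}

\subsection{Lemma \ref{ratio} Proof}\label{Aratio}

We use $Z$, $A$ and $M$ from \eqref{pair}, and note that $A(g)\ge V_i(g)>0$.

(a) If $V_j(g)=V_i(g)$, then $M=0$. The support of $Z$ is an interval of integers, so $v_{1+Z}=v_{2+Z}=A>0$ almost surely. In a nonincreasing log-concave sequence, two equal positive terms must equal the first term. Hence $V_i(g)=V_j(g)=A=v_1$.

(b) We first show that $\gamma=M/A$ is nondecreasing in $g$ on the set where $A>0$. Extend $v$ by zeros. If $(c_t)$ is nonnegative, nonincreasing and log-concave, and $p\in[0,1]$, then so is $\tilde c_t=(1-p)c_t+pc_{t+1}$. This classical fact follows from
\begin{align*}
\tilde c_t^{\,2}-\tilde c_{t-1}\tilde c_{t+1}={}&(1-p)^2(c_t^2-c_{t-1}c_{t+1})+p^2(c_{t+1}^2-c_tc_{t+2})\\
&+p(1-p)(c_tc_{t+1}-c_{t-1}c_{t+2})\ge0 .
\end{align*}
Fix $l\ne i,j$. By induction, $c_t=\E\,v_{t+Z-B_l}$ is log-concave. Since $A=(1-g_l)c_1+g_lc_2$ and $A-M=(1-g_l)c_2+g_lc_3$, we get $\partial\gamma/\partial g_l=(c_2^2-c_1c_3)/A^2\ge0$.

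As $a_i<a_j<1$, the function $\rho(t)=(1-ta_i)/(1-ta_j)$ is strictly increasing on $[0,1]$. From $\theta\ba\le g$ and $g_j\ge a_j$, we obtain
\[\frac{V_j(\theta\ba)}{V_i(\theta\ba)}=\rho\big(\theta\gamma(\theta\ba)\big)\le\rho\big(\theta\gamma(g)\big)\le\rho\big(\gamma(g)\big)\le\frac{1-\gamma(g)a_i}{1-\gamma(g)g_j}=\frac{V_j(g)}{V_i(g)} .\]
If $\gamma(g)=0$, every term equals $1$. Otherwise the second inequality is strict for $\theta<1$. Multiplying by $V_i(\theta\ba)$ and integrating over $\theta$ proves (b). \qed

\subsection{Lemma \ref{shoot} Proof}\label{Ashoot}

\paragraph{Step 1: the curves are ordered.}
Let $\kappa<\tilde\kappa$, and mark with a tilde the functions belonging to $\tilde\kappa$. We claim that $\tilde w<w$ and $\tilde q\ge q$ on $(0,\mu_2]$. By \eqref{curve}, $w\sim\sqrt{2N(0)\sigma/\kappa}$ as $\sigma\downarrow0$, so $\tilde w<w$ near $0$. As long as $\tilde w<w$, the equation for $q'$ in \eqref{ode} and $q(0)=\tilde q(0)=0$ give $\tilde q\ge q$. Then
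\[\Big(\log\frac{w}{1-w}-\log\frac{\tilde w}{1-\tilde w}\Big)'=\frac Nq-\frac N{\tilde q}\ge0,\]
so $w$ and $\tilde w$ never meet. This proves the claim.

Put $C=b-(1-\mu_1)(1-K)$, which does not depend on $\kappa$. Then $C\ge\mu_1-\mu_2>0$ and $\Xi=Cw-q+W-(1-\mu_1)K$. Consequently,
\begin{equation}\label{mono}
\tilde\Theta\ge\Theta\qquad\text{and}\qquad\tilde\Xi<\Xi\qquad\text{on }(0,\mu_2].
\end{equation}

\paragraph{Step 2: wherever $\Theta\le0$, we have $\Theta'>0$ and $\Xi'\ge0$.}
At a jump of $N$, the computation below applies to each one-sided derivative. Exactly $N$ of the numbers $r_2,\dots,r_n$ move with $\sigma$. They equal $r_2=1/b-1$ and have derivative $-1/b^2$. Using $\tau/(1+\tau r_2)\le b$, we find
\[J'=-\frac{NI}{b^2},\qquad I'=-\frac{N-1}{b^2}\int_0^1\frac{\tau^2\,\Pi(\tau)}{1+\tau r_2}\,d\tau\ge-\frac{(N-1)I}{b},\]
and therefore
\begin{equation}\label{K}
K'=\frac Kb-\frac Nb-K\frac{I'}{I}\le-\frac{N(1-K)}{b}.
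\end{equation}

Let $y=q/w$. From \eqref{ode}, $y'=1+N/w$ and $(y/w)'=(N+1)/w$. Since $\Theta=y+Jy/w-b$,
\[\Theta'=\frac Nw\Big(1-\frac{Iy}{b^2}\Big)+\frac{(N+1)J}{w}.\]
If $\Theta\le0$, then $y(1+J)\le b$. Moreover $I/b=\int_0^1(\tau+\tau r_2)\Pi(\tau)\,d\tau<1+J$. So $Iy<b^2$, and $\Theta'>0$.

Next, \eqref{ode} and \eqref{K} give
\begin{align*}
\Xi'&=Cw'-N(1-w)-(1-\mu_1)(1-w)K'\\
&\ge N(1-w)\Big(\frac Cy-1+\frac{(1-\mu_1)(1-K)}{b}\Big)=N(1-w)\,C\,\Big(\frac1y-\frac1b\Big).
\end{align*}
This is nonnegative when $\Theta\le0$, because then $y\le b$.

\paragraph{Step 3: the stopping point.}
If $\Theta(\sigma_1)\le0$, then $\Theta<0$ on $(0,\sigma_1)$. Indeed, suppose that $\Theta(\sigma_0)\ge0$ for some $\sigma_0<\sigma_1$. The minimum of $\Theta$ over $[\sigma_0,\sigma_1]$ is then nonpositive and is attained to the right of $\sigma_0$. The left derivative there is nonpositive, contrary to Step 2. By Step 2 again, $\Theta$ is strictly increasing on $(0,\sigma_1]$.

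As $\sigma\downarrow0$, we have $y\to0$ and $y/w\to\kappa$, so $\Theta\to J(0)\kappa-(1-\mu_2)$. Put $\bar\kappa=(1-\mu_2)/J(0)$, which is finite since $J(0)>0$. For $\kappa\ge\bar\kappa$, the preceding paragraph shows that $\Theta>0$ on $(0,\mu_2]$. For $\kappa<\bar\kappa$, it shows that the first two conditions of \eqref{system} hold only at
\[\sigma^*(\kappa)=\max\{\sigma\in(0,\mu_2]:\Theta\le0\},\]
and they do hold there. We have $\Theta<0$ before $\sigma^*$ and $\Theta>0$ after it. These strict signs persist under small changes in $\kappa$. Hence $\sigma^*$ is continuous, and $\sigma^*\to0$ as $\kappa\uparrow\bar\kappa$. By \eqref{mono}, $\sigma^*$ is nonincreasing.

\paragraph{Step 4: the mean of player $1$.}
Define the continuous function $\zeta(\kappa)=\Xi(\kappa,\sigma^*(\kappa))$ on $(0,\bar\kappa)$. For $\kappa<\tilde\kappa$, \eqref{mono} and Step 2 give
\[\zeta(\tilde\kappa)<\Xi\big(\kappa,\sigma^*(\tilde\kappa)\big)\le\zeta(\kappa).\]
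So $\zeta$ has at most one zero.

As $\kappa\uparrow\bar\kappa$, the values of $w$, $q$ and $W$ at $\sigma^*$ tend to $0$, and so $\zeta\to-(1-\mu_1)K(0)<0$. As $\kappa\downarrow0$, the bound $\sigma\le\xi\Phi\le\kappa\xi(1+\xi)$ shows that $w\to1$ at each $\sigma>0$. Then $q-W\to\sigma$ by \eqref{ode} and bounded convergence, and
\[\Xi\to b-\sigma-(1-\mu_1)=\mu_1-\mu_2>0 .\]
Since $\zeta(\kappa)\ge\Xi(\kappa,\sigma^*(\bar\kappa/2))$ for $\kappa\le\bar\kappa/2$, the function $\zeta$ is positive for small $\kappa$. It therefore has exactly one zero. \qed

\subsection{Lemma \ref{shape} Proof}\label{Ashape}

Any player can secure a positive payoff by using only $0$ and $1$. So nobody earns $1$, all slopes are positive, and $F_1\le\dots\le F_n$ by Lemma \ref{order}.

\paragraph{Point masses in $(0,1)$.}
Suppose that player $i$ has one at $x$. Then $u_i(x)=h_i(x)=m_i(x)>0$. So every $F_l(x)$ is positive, and no rival has a point mass at $x$. Each rival $l$ has $h_l(x-)<h_l(x)\le m_l(x)$. Hence, for small $\epsilon>0$, no rival has mass in $(x-\epsilon,x]$. But then $h_i(x-\epsilon)=m_i(x)>m_i(x-\epsilon)$, which is impossible. It follows that every $h_i$ is continuous on $[0,1)$ and equals $m_i$ on the part of the support of $F_i$ below $1$.

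\paragraph{Truncations.}
If $F_1(0)>0$, then all players have mass on $0$ and $u_1(0)<h_1(0)$, contrary to Lemma \ref{line}. So $F_1$ vanishes at the lowest point of its support. For $j\ge2$, it follows that $m_j=h_j=0$ at the lowest point of the support of $F_j$. That point is therefore $0$, and $\alpha_j=0$. By Lemma \ref{order}, $F_j$ is a truncation of $F_2$.

\paragraph{The support of $F_2$.}
Suppose that $F_2$ is constant on an open interval in $(0,1)$. Then $h_1$ is constant there, so it lies strictly below $m_1$, and $F_1$ is constant there too. Thus $h_2$ is constant on the interval. If the right endpoint is below $1$, then $h_2<m_2$ at that endpoint, which therefore lies outside the support of $F_2$.

Every gap in the support of $F_2$ thus extends to $1$. Hence there is an $s$ such that $h_2(x)=\lambda_2x$ on $[0,s]$ and nobody has mass in $(s,1)$. We have $s>0$ because $F_1(0)=0$ and $\mu_1<1$.

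\paragraph{Point masses on $1$.}
We know that $a_1\ge a_2$. If $a_1>0$, then $\lambda_2\ge u_2(1)>h_2(1-)=\lambda_2s$, so $s<1$. If also $a_2=0$, then $h_1(s)=1\ge u_1(1)=m_1(1)>m_1(s)$, which is impossible.

\paragraph{Player $1$'s line.}
Suppose that $h_1(x)<m_1(x)$ for some $x\in(0,s)$. Let $(x_0,x]$ be the longest interval of this form on which $h_1<m_1$. On it $F_1$ is constant, and it is positive because $h_2(x)>0$. Hence $x_0>0$ and $h_1(x_0)=m_1(x_0)$. On $[x_0,x]$, the function $h_1(y)/y=\lambda_2F_2(y)/F_1(y)$ is nondecreasing, while $m_1(y)/y$ is nonincreasing. This gives $h_1(x)\ge m_1(x)$, a contradiction. So $h_1=m_1$ on $[0,s]$.

Finally, suppose that $\alpha_1=0$. Then $F_2$ is a truncation of $F_1$ by Lemma \ref{order}. Also $F_2=(\lambda_1/\lambda_2)F_1$ on $(0,s)$, so $F_2(0)=0$. This forces $F_2=F_1$, contrary to $\mu_1>\mu_2$. Hence $c=\alpha_1/\lambda_1>0$. \qed

\subsection{Equation \ref{check} Derivation}\label{Acounter}

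Write $\varphi(t)=V_{20}(g(t))$, and let $M(t)$ be the quantity in \eqref{pair} for players $1$ and $20$ at $g(t)$. Then
\[\varphi(t)=12(1-t)^{19}+\Pr\big(\mathrm{Bin}(19,t)\le17\big),\qquad M(t)=12(1-t)^{18}+18t^{17}(1-t),\]
and $d\varphi/dt=-19M$. Let $\bar M=\int_0^1\theta M(\theta a)\,d\theta$. Since $L=\int_0^1\varphi(\theta a)\,d\theta$, equation \eqref{pair} and an integration by parts give
\[\varphi(t)-V_1(g(t))=\big(\tfrac12-t\big)M(t),\qquad L-\lambda=\big(\tfrac12-a\big)\bar M>0,\qquad\bar M=\frac{L-\varphi(a)}{19a}.\]
The binomial probability exceeds $0.99$ for $t\le1/2$, and $(3/4)^{20}<0.01$. So for $a\in[1/4,3/10]$,
\[0.99\Big(1+\frac3{5a}\Big)<L<1+\frac3{5a}.\]
At $a=1/4$, this gives $19\lambda+L=19L+\varphi(a)>63$. At $a=3/10$, it gives $19\lambda+L<20L<60$. By continuity, some $a$ in between has $19\lambda+L=60$.

For $t\ge1/2$ we have $\varphi(t)\le V_1(g(t))$, so \eqref{check} holds there. Now let $t\in[a,1/2]$. Since $(3/4)^{18}<0.0057$, we have $M(t)<0.07$, $V_1(g(t))>0.9$ and $\varphi(a)<1.06$. Also $L>2.97$. Therefore
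\[\frac{M(t)}{V_1(g(t))}<0.08<\frac{1-1.06/2.97}{5.7}<\frac{\bar M}{L}<\frac{\bar M}{\lambda},\]
and
\[\frac{\varphi(t)}{V_1(g(t))}=1+\big(\tfrac12-t\big)\frac{M(t)}{V_1(g(t))}\le1+\big(\tfrac12-a\big)\frac{\bar M}{\lambda}=\frac L\lambda .\]
This proves \eqref{check}. \qed

\end{document}
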